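# Exponential and non-FPT lower bounds for ordering structured decision DNNF

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calì, Capelli and Razgon asked whether structured decision DNNF can be efficiently turned into OBDD with decomposable AND-nodes ($\wedge_d$-OBDD). We show that the answer is negative for their definition, in which the two children of a vtree node are not ordered. For circuits of size $s$ on $n$ variables, with $n^{1+\gamma}\le s\le 2^n$ for a fixed $\gamma>0$, the worst-case size of the $\wedge_d$-OBDD is $2^{\Theta(\sqrt{n\log s})}$. A gap remains on CNF-formulas of incidence treewidth at most $k$: some of them have structured decision DNNF of FPT size and need $\wedge_d$-OBDD of size $n^{\Omega(\sqrt k)}$.

## 1 Introduction

Model counters based on exhaustive DPLL branch on variables, split the formula into independent components and cache intermediate results. A run can be recorded as a decision DNNF (decDNNF), and restrictions on the branching strategy become restrictions on this circuit. Calì, Capelli and Razgon [CCR17] studied two of them. In a *structured decDNNF*, branching and splitting follow a fixed tree on the variables, called a vtree. In a *$\wedge_d$-OBDD*, branching follows a fixed linear order. For each model they proved an $n^{\Omega(k)}$ lower bound on CNF-formulas of incidence treewidth $k$.

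The evidence so far suggests that the ordered model is the stronger one. The hard instances of [CCR17] for structured decDNNF are noted there to be easy for $\wedge_d$-OBDD, and Capelli [Cap17] obtained an exponential separation in the same direction. Whether $\wedge_d$-OBDD simulate structured decDNNF is left open in [CCR17, Section 2.4]. Bollig and Buttkus remark in the introduction of [BB18], without a proof, that they do so at linear cost.

We show that no such simulation exists, and we determine what ordering costs. Some structured decDNNF of size $O(n)$ need $\wedge_d$-OBDD of size $2^{\Omega(\sqrt n)}$ under every order. More generally, size $s$ can become $2^{\Omega(\sqrt{n\log(s/n)})}$, for all $s$ between a large constant times $n$ and $2^n$ (Theorem 3). Conversely, every structured decDNNF has an ordinary OBDD of size $2^{O(\sqrt{n\log s})}$ (Theorem 9). For $s\ge n^{1+\gamma}$, the two exponents agree up to a constant factor.

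We then return to incidence treewidth. We prove an $n^{\Omega(\sqrt k)}$ lower bound for $\wedge_d$-OBDD on formulas that have structured decDNNF of size $2^{O(\sqrt k)}n^3$ (Theorem 12). So neither restriction dominates the other, even on the formulas for which the two were first compared.

One point of the definition is essential. As in [CCR17], and in the original definition of structuredness [PD08], a vtree node has no distinguished left child. A circuit may test a variable on either side and then continue on the other side. This freedom is exactly what Figure 3 of [CCR17] illustrates when the question is posed. If the tested variable must always be on the left, as with the decision vtrees of [OD14], the circuit respects the left-to-right order of the leaves and there is nothing to separate. The remark of [BB18] is correct for that variant, but not for the definition of [CCR17].

The closest earlier result is the exponential separation of FBDD from $\wedge_d$-OBDD by Calì and Razgon [CR25]. Our circuits are FBDD as well, but all their decision nodes respect one vtree. Bova [Bov16] separated SDD exponentially from OBDD, using disjunctions more general than decisions. Between structured decDNNF and OBDD, the largest gap we know of was quasipolynomial [Raz16, ACMS20]. There are quasipolynomial simulations of decDNNF by FBDD [BLRS13] and of structured DNNF by nondeterministic OBDD [BB18]. Theorem 3 shows that they have no analogue from structured decDNNF to OBDD.

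Section 2 fixes the notation. Section 3 proves the exponential lower bound and Section 4 the upper bound. Section 5 deals with incidence treewidth.

## 2 Preliminaries

### 2.1 Boolean functions

We write $f[\tau]$ for the restriction of $f$ by a partial assignment $\tau$. The *$P$-subfunctions* of $f$ are the functions $f[\tau]$ with $\tau\in\{0,1\}^P$. A *prefix* of a linear order is an initial segment of it. For a binary word $b$, the word $b^{(l)}$ is obtained by flipping its $l$-th bit. Logarithms are in base 2.

### 2.2 Graphs

**Cuts and widths.** A set $P$ of vertices *cuts* an edge if it contains exactly one of its ends. The *cutwidth* $\mathsf{cw}(G)$ is the largest $r$ such that every order on the vertices has a prefix cutting at least $r$ edges. In a graph of bounded degree, any $m$ edges contain an induced matching of size $\Omega(m)$, which can be chosen greedily. The *incidence treewidth* of a CNF-formula is the treewidth of the bipartite graph joining each clause to its variables.

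**Expanders and superconcentrators.** We use two classical results.

**Theorem 1** ([Bol88]). *There is $\eta>0$ such that, for every even $M\ge4$, some 3-regular graph on $M$ vertices has at least $\eta M$ edges cut by every set of $M/2$ vertices.*

**Theorem 2** ([Val76, Pip77]). *For every $N$ there is a DAG with $O(N)$ vertices and edges, with $N$ designated sources (inputs) and $N$ other designated sinks (outputs), such that for every $r\le N$, any $r$ inputs and any $r$ outputs are linked by $r$ vertex-disjoint paths.*

### 2.3 Restricted decDNNF

**Decision DNNF.** A decDNNF $Z$ is a rooted DAG whose sinks are labelled 0 or 1. Every other node has two outgoing edges. It is either a *decision node*, which tests a variable and follows the edge given by its value, or an *$\wedge$-node*, which computes the conjunction of its children. We write $Z_\alpha$ for the circuit rooted at a node $\alpha$, and also for its function. The set of variables it tests is $\mathsf{var}(Z_\alpha)$. No path tests a variable twice, and the children of an $\wedge$-node have disjoint sets of variables.

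The size $|Z|$ is the number of nodes. Counting edges, as in [CCR17], changes it by a constant factor. An FBDD is a decDNNF without $\wedge$-nodes.

**$\wedge_d$-OBDD.** A decDNNF is a $\wedge_d$-OBDD if all its paths test variables increasingly for one linear order. It is an OBDD if, moreover, it has no $\wedge$-nodes. Restricting a $\wedge_d$-OBDD by a partial assignment gives a $\wedge_d$-OBDD for the same order that is no larger.

**Structured decDNNF.** A *vtree* is a rooted full binary tree whose leaves are the variables. The set of variables below its node $t$ is $\mathsf{var}(t)$. A decDNNF *respects* the vtree if each non-sink node, with children $\alpha_0,\alpha_1$, has a *witness*. This is a vtree node whose children can be named $t',t''$ so that:

- for an $\wedge$-node, $\mathsf{var}(Z_{\alpha_0})\subseteq\mathsf{var}(t')$ and $\mathsf{var}(Z_{\alpha_1})\subseteq\mathsf{var}(t'')$;
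- for a decision node on $x$, we have $x\in\mathsf{var}(t')$ and $\mathsf{var}(Z_{\alpha_0})\cup\mathsf{var}(Z_{\alpha_1})\subseteq\mathsf{var}(t'')$.

A decDNNF is *structured* if it respects some vtree.

*Stacking* $x_1,\dots,x_r$ on a vtree $T$ means adding a path of $r$ nodes above its root and attaching the leaves $x_1,\dots,x_r$ to them from top to bottom. A decision node on $x_i$ then has a witness whenever its descendants test only later $x_j$ and variables of $T$. A *linear vtree* is obtained by stacking on a single leaf. An OBDD respects the linear vtree of its order.

## 3 Lower bound for $\wedge_d$-OBDD

Our first main result is the following.

**Theorem 3.** *There are constants $C,\varepsilon>0$ such that, whenever $Cn\le s\le2^n$, some function on $n$ variables has a structured decDNNF of size at most $s$, without $\wedge$-nodes, and has no $\wedge_d$-OBDD smaller than $2^{\varepsilon\sqrt{n\log(s/n)}}$.*

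On its way down the vtree, a structured circuit can read one bit from each subtree that it leaves aside. These bits form an address into the subtree where it ends. If we send it to the subtree that comes first in a given order, then that order sees the data before the address. Section 3.1 shows that $\wedge$-nodes do not help in this situation. Section 3.2 builds the circuits, and Section 3.3 proves the theorem.

### 3.1 Properties of $\wedge_d$-OBDD

In this subsection, $Z$ is a $\wedge_d$-OBDD computing $f$, and $P$ is a prefix of its order. The first lemma is from [CCR17].

**Lemma 4.** *Every $P$-subfunction of $f$ is a conjunction of one or more functions $Z_\alpha$ whose sets of variables are pairwise disjoint and avoid $P$.*

*Proof.* Fix $\tau\in\{0,1\}^P$ and prove the claim for every $Z_\beta[\tau]$, from the sinks upwards. If $\beta$ is a sink or tests a variable outside $P$, then $\mathsf{var}(Z_\beta)$ avoids $P$ and we take $\beta$ itself. If $\beta$ tests a variable of $P$, take the nodes obtained for the child chosen by $\tau$. If $\beta$ is an $\wedge$-node, take those obtained for both children. ∎

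**Lemma 5.** *If $f[e\mapsto1]\equiv1$ for some variable $e\notin P$, then $|Z|$ is at least the number of $P$-subfunctions of $f$.*

*Proof.* At most one conjunct in Lemma 4 contains $e$. Setting $e$ to 1 shows that each conjunct without $e$ is constantly 1. So every $P$-subfunction is computed by a single node. ∎

The second item below is the matching argument of [CCR17], in the form that we need.

**Lemma 6.** *Let $x_1,\dots,x_m\in P$ and $x'_1,\dots,x'_m\notin P$ be distinct variables.*

1. *Let $f=e\vee\bigwedge_i(\neg g_i\vee x_i\vee x'_i)$, where $e\notin P$ is a further variable and the $g_i$ are satisfiable functions of variables outside $P\cup\{e,x'_1,\dots,x'_m\}$. Then $|Z|\ge2^m$.*
2. *Let $f=(\bigvee_i\neg x'_i)\wedge\bigwedge_i(x_i\vee x'_i)$. Then $|Z|\ge2^{m-1}$.*

*Proof.* Let $\sigma$ set all the $x'_j$ to 1, and let $\sigma_i$ differ from $\sigma$ only on $x'_i$.

(1) Under $\sigma_i$, $e=0$ and an assignment satisfying $g_i$, the value of $f[\tau]$ is $\tau(x_i)$. There are thus $2^m$ subfunctions, and Lemma 5 applies.

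(2) For $A\subseteq\{2,\dots,m\}$, let $\tau$ set $x_i$ to 1 exactly when $i\in A\cup\{1\}$. Then $f[\tau](\sigma)=0$, and $f[\tau](\sigma_i)=1$ exactly when $i\in A\cup\{1\}$. In particular, $f[\tau]$ depends on $x'_1$. Write $f[\tau]=g\wedge g'$, where $g$ is the conjunct of Lemma 4 containing $x'_1$. We have $g'(\sigma)=g'(\sigma_1)=1$, so $g(\sigma)=0$.

Let $i\ge2$. If $i\in A$, then $g(\sigma_i)=1$. Conversely, if $g(\sigma_i)=1$, then $g$ depends on $x'_i$ and $g'$ does not. Hence $g'(\sigma_i)=1$ and $i\in A$. The node computing $g$ therefore determines $A$. ∎

**Example.** A variant of the indirect storage access function of [BHR95] already gives an exponential separation. Take variables $X[b,j]$ with rows $b\in\{0,1\}^a$ and columns $j\in\{0,1\}^{a-1}$. Take $2a-1$ further variables that select a pair $(b,j)$. With $y_l=X[b^{(l)},j]$, let
$$f=y_1\vee X[b,(y_2,\dots,y_a)].$$
This function has $n=\Theta(4^a)$ variables. The decision tree that reads the selectors, then $y_1,\dots,y_a$, then the addressed entry has size $O(n^{3/2})$. In particular, $f$ has a CNF with $O(n^{3/2})$ clauses.

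Stack the selectors on a complete binary tree of depth $a$ whose leaf $b$ is replaced by a vtree on row $b$. The variables read after $y_l$ lie below the node $b_1\cdots b_l$, while $y_l$ lies below its sibling. So the decision tree is structured.

Now take any order and let $r=\lceil2^{a-1}/a\rceil$. Let $P$ be the shortest prefix containing $r$ variables of some row $b$. Every other row has at most $r-1$ variables in $P$. Since $a(r-1)<2^{a-1}$, some column $j$ has all of $y_1,\dots,y_a$ outside $P$. After selecting $(b,j)$, Lemma 5 gives the lower bound $2^r=2^{\Omega(\sqrt n/\log n)}$.

### 3.2 Instances

We improve the example in two ways. Superconcentrators will choose each address variable separately, at linear cost. An address will also point to $w$ bits of data instead of one.

Fix $a,w\ge1$ and let $K=2^a$. By Theorem 1, there is a 3-regular graph $E$ on an even number $M=O(K)$ of vertices in which every set of $M/2$ vertices cuts a matching of $K$ edges. In particular, $M\ge2K$.

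**Blocks.** For $b\in\{0,1\}^a$, the *block* $X_b$ consists of a *group* $X_{b,i}$ of $2w$ variables for each vertex $i$ of $E$. We fix an order on each block and put $N=2|X_b|=4wM$.

**Tests.** For each $b$ and each of the $3M$ ordered pairs $(i,j)$ of adjacent vertices, take $4w$ fresh variables encoding sets $D\subseteq X_{b,i}$ and $D'\subseteq X_{b,j}$. The *test* $(b,i,j)$ is 0 unless $|D|=|D'|=w$. In that case it is $\bigwedge_{l\le w}(d_l\vee d'_l)$, where $d_l$ and $d'_l$ are the $l$-th elements of $D$ and $D'$. We compute it by a complete decision tree on its $8w$ variables. The tree reads the fresh variables first, and the others in the order of the block.

**Switches.** Take the DAG of Theorem 2. Reduce its out-degrees to at most two by replacing the edges leaving a vertex with a binary tree. Make each non-output vertex a decision node on its own fresh variable, and send missing edges to a 0-sink. The result is a *switch*. It has $O(N)$ nodes and variables. Given equally many inputs and outputs, some assignment of its variables leads these inputs bijectively to these outputs.

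**The circuit $Z^{a,w}$.** Take a separate switch $S_p$ for every binary word $p$ of length at most $a$.

- Suppose $|p|<a$. For $c\in\{0,1\}$, let $Y_{pc}$ be the block with index $p\,\bar c\,0\cdots0$. The $N$ outputs of $S_p$ correspond to the pairs $(c,x)$ with $x\in Y_{pc}$, and output $(c,x)$ is a decision node on $x$. For each $c$, the $N$ edges leaving the outputs $(c,\cdot)$ go to the $N$ distinct inputs of $S_{pc}$.
- Suppose $|p|=a$. Then $3M$ outputs of $S_p$ are the roots of the tests $(p,i,j)$, and the others are 0-sinks.

The root is an input of the switch of the empty word. Unreachable nodes are discarded.

**Lemma 7.** *$Z^{a,w}$ is a structured decDNNF with $O(K^2w)$ variables and size $O(K^22^{8w})$.*

*Proof.* There are $K$ blocks, fewer than $2K$ switches and $3MK$ tests. This gives both counts.

We define vtrees $T_p$ from the longest words to the shortest. For $|p|=a$, let $T_p$ be linear. It lists the variables of $S_p$ in topological order, then the fresh variables of the tests $(p,i,j)$ in their reading order, then $X_p$. For $|p|<a$, stack the variables of $S_p$, in topological order, on a node $t_p$ with subtrees $T_{p0}$ and $T_{p1}$.

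By induction, all variables tested at or below nodes of $S_p$ belong to $T_p$. The nodes of the tests and the non-output nodes of the switches have witnesses by stacking. An output $(c,x)$ of $S_p$ has witness $t_p$, since $x$ belongs to $T_{p\bar c}$ and everything tested afterwards belongs to $T_{pc}$. The existence of witnesses also shows that no path tests a variable twice. ∎

### 3.3 Lower bound

**Lemma 8.** *Every $\wedge_d$-OBDD equivalent to $Z^{a,w}$ has size at least $2^{Kw/2}$.*

*Proof.* Consider its order. Call a group *early* for a prefix if at least $w$ of its variables are in that prefix. Let $P$ be the shortest prefix for which some block $X_b$ has $M/2$ early groups. Then $X_b$ has exactly $M/2$ early groups and every other block has fewer. So every other block has at least $M/2\ge K$ variables outside $P$.

The graph $E$ has a matching of $K$ edges $(i,j)$ such that $X_{b,i}$ is early and $X_{b,j}$ is not. For each of them, fix the fresh variables of the test $(b,i,j)$ so that $D\subseteq P$, $D'\cap P=\emptyset$ and $|D|=|D'|=w$. These $2K$ sets are pairwise disjoint.

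We next set the switches $S_{p_0},\dots,S_{p_a}$, where $p_l=b_1\cdots b_l$. At step $l$, exactly $2^l$ inputs of $S_{p_l}$ are in use, starting with the root. For $l<a$, the block $Y_{p_{l+1}}$ differs from $X_b$. We can therefore lead these inputs to $2^l$ distinct outputs $(b_{l+1},x)$ with $x\notin P$. The edges leaving these outputs give $2^{l+1}$ inputs of the next switch. For $l=a$, lead the $K$ inputs to the $K$ chosen tests.

The restricted function is computed by a complete decision tree of depth $a$ with the chosen tests at its leaves. The variables of this tree are distinct and lie outside $P\cup X_b$. Let $e$ be the variable at its root. Set to 1 the variables of $D\cup D'$ in the tests below the 1-edge of the root, and fix all irrelevant variables arbitrarily.

What remains has the form of Lemma 6(1), with $m=Kw/2$. The function $g_i$ attached to a clause $d_l\vee d'_l$ says that the subtree below the 0-edge reaches the test containing that clause. ∎

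*Proof of Theorem 3.* Choose $c\ge4$ such that $Z^{a,w}$ has at most $cK^2w$ variables and size at most $cK^22^{8w}$. Let $\delta=1/(4c)$, $C=2^{1/\delta}$ and $w=\lfloor\delta\log(s/n)\rfloor$. Then $1\le w\le\delta n$.

Let $K$ be the largest power of two with $cK^2w\le n$. We have $K\ge2$ and $K=\Omega(\sqrt{n/w})$. The size of the circuit is at most $n2^{8w}\le n(s/n)^{1/2}\le s$. Pad it with unused variables. Lemma 8 gives the exponent $Kw/2=\Omega(\sqrt{n\log(s/n)})$. ∎

## 4 Upper bound for OBDD

We now show how close Theorem 3 is to the worst case.

**Theorem 9.** *A structured decDNNF of size $s$ that tests $n$ variables has an equivalent OBDD of size at most $(n+1)\,2^{5\sqrt{n\log(2s)}}$.*

We traverse the vtree with the lighter child first. This idea comes from the quasipolynomial simulations of [BLRS13, BB18], and weighing subtrees by their number of variables is as in [KBVG26]. What is new is the count of subfunctions. Let $Z$ be the given circuit and $T$ a vtree that it respects.

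**Lemma 10.** *Let $t_1,\dots,t_q$ be the roots of disjoint subtrees of $T$, and let $P$ be the set of variables outside these subtrees. Then $Z$ has at most $(2s)^{2^q}$ $P$-subfunctions.*

*Proof.* The *rank* of a node $\beta$ is the number of sets $\mathsf{var}(t_i)$ that meet $\mathsf{var}(Z_\beta)$. Let $\mathcal S_r$ consist of the two constants and all functions $Z_\beta[\tau]$ with $\tau\in\{0,1\}^P$ and $\beta$ of rank at most $r$. Then $|\mathcal S_0|=2$.

Let $r\ge1$ and let $g=Z_\beta[\tau]\in\mathcal S_r$ be non-constant. Moving down if necessary, we may assume that no child of $\beta$ gives $g$ under $\tau$. If $\mathsf{var}(Z_\beta)$ avoids $P$, then $g=Z_\beta$.

Otherwise, the witness of $\beta$ lies in none of the $q$ subtrees. So no $\mathsf{var}(t_i)$ meets the variables of both children of the witness. We claim that both children of $\beta$ have rank at most $r-1$.

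- Suppose $\beta$ tests $x$. By the choice of $\beta$, we have $x\notin P$. The set $\mathsf{var}(t_i)$ containing $x$ counts for $\beta$ and for neither child.
- Suppose $\beta$ is an $\wedge$-node. No child becomes 0 under $\tau$, since $g$ is non-constant. No child becomes 1, by the choice of $\beta$. So each child meets some $\mathsf{var}(t_i)$, and the other child misses that set.

In both cases, $g$ is determined by $\beta$ and two members of $\mathcal S_{r-1}$. There are at most $s-1$ non-sink nodes, so
$$|\mathcal S_r|\le2+(s-1)|\mathcal S_{r-1}|^2\le s|\mathcal S_{r-1}|^2 .$$
Thus $s|\mathcal S_r|\le(s|\mathcal S_{r-1}|)^2$, which gives $s|\mathcal S_q|\le(2s)^{2^q}$. ∎

*Proof of Theorem 9.* The weight of a vtree node $t$ is $|\mathsf{var}(t)\cap\mathsf{var}(Z)|$. At each internal node, call one child of minimum weight *light*. Order the leaves by a depth-first traversal that visits the light child first. There is an OBDD on $\mathsf{var}(Z)$ with $n+1$ levels and one node per subfunction on each level. It is therefore enough to bound the number of $P$-subfunctions for every non-empty prefix $P$.

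If $n\le\log(2s)$, the bound $2^n$ suffices. Otherwise let $\rho=\sqrt{n/\log(2s)}$, and choose $d\ge1$ with $\rho\le2^d<2\rho$.

Let $\ell_1,\dots,\ell_q$ be the light nodes on the path from the root to the last variable of $P$, and let $t_1,\dots,t_q$ be their siblings. The complement of $P$ is $\bigcup_i\mathsf{var}(t_i)$. If $q\le d$, apply Lemma 10 directly. If $q>d$, apply it to $t_1,\dots,t_d,\ell_d$. The variables outside these subtrees are those of $P\setminus\mathsf{var}(\ell_d)$. It then remains to assign $P\cap\mathsf{var}(\ell_d)$, which contains at most $n/2^d$ variables of $Z$.

In either case, the number of $P$-subfunctions is at most
$$(2s)^{2^{d+1}}\,2^{n/2^d}\le2^{4\rho\log(2s)+n/\rho}=2^{5\sqrt{n\log(2s)}}.\qquad∎$$

A circuit of size $s$ tests at most $s$ variables, so Theorems 3 and 9 give the following.

**Corollary 11.** *Fix $\gamma>0$. For $n$ large and $n^{1+\gamma}\le s\le2^n$, the largest $\wedge_d$-OBDD size of a function on $n$ variables with a structured decDNNF of size at most $s$ is $2^{\Theta(\sqrt{n\log s})}$. With no condition on $n$, it lies between $2^{\Omega(\sqrt s)}$ and $2^{O(\sqrt{s\log s})}$. Both statements also hold for OBDD.*

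## 5 Lower bound for small incidence treewidth

This section proves our second separation.

**Theorem 12.** *For every sufficiently large $k$, there is an infinite family of CNF-formulas of incidence treewidth at most $k$ such that each member, with $n$ variables, has a structured decDNNF of size $2^{O(\sqrt k)}n^3$ and has no $\wedge_d$-OBDD smaller than $n^{\Omega(\sqrt k)}$.*

The variables again form blocks, which are now divided into cells indexed by a common set $V$. The formula imposes two requirements on a good order. The addressing argument forces it, for each $v\in V$, to be inside the cells indexed by $v$ of two neighbouring blocks at the same moment. Long clauses force it to go through each block roughly from one end to the other. Neighbouring blocks list their cells differently, so the requirements conflict. Section 5.1 quantifies the conflict, Section 5.2 defines the formulas, and Section 5.3 proves the lower bound.

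### 5.1 Two orders on ternary words

Let $V=V_h=\{0,1,2\}^h$. Let $<_0$ be the lexicographic order for the letter order $0,1,2$, and $<_1$ the one for the letter order $1,2,0$. For $S\subseteq V$, the graph $H(S)$ joins two words of $S$ when they are consecutive in $S$ for one of these orders. It is a union of two spanning paths.

The words of $S$ with a given first letter form a *part*. A part is an interval of $S$ for both orders, so it induces a graph of the same kind on words of length $h-1$. If all three parts are non-empty, any two of them are consecutive in one of the orders, and hence joined by an edge.

**Lemma 13.** *$H(V)$ has treewidth at most 11, and every prefix of $<_0$ cuts at most $4h+1$ of its edges.*

*Proof.* Use the tree of words $p$ of length less than $h$. The bag of $p$ contains, for each letter $i$ and each of the two orders, the first and last word starting with $pi$. An edge lies in the bag of the longest common initial subword of its ends. A word $u$ in the bag of $p$ is also in the bags of all longer proper initial subwords of $u$. This is a tree decomposition with bags of size at most 12.

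A proper prefix of $<_0$ cuts at most one edge of the first path. It is a union of at most $2h$ sets of the form "all words starting with $p$". Each of these is an interval for $<_1$, so at most $4h$ edges of the second path are cut. ∎

Fix $K\ge2$. For a graph $H$, let $H^\Box$ be its Cartesian product with a path on $K$ vertices. The $K$ copies of $H$ are the *rows*, and the copies of the path are the *columns*. A set of vertices is *large* if it contains a column or has at least $K^2$ elements.

**Lemma 14.** *If $H$ is connected and both $P$ and its complement are large in $H^\Box$, then $P$ cuts at least $K$ edges.*

*Proof.* If every row meets both sides, each row contains a cut edge. Otherwise some row lies entirely on one side. The other side then contains no column, so it has at least $K^2$ vertices and meets at least $K$ columns. Each of these columns contains a cut edge. ∎

The next proof uses the classical three-branch argument for the pathwidth of trees [EST94]. Razgon [Raz16] used products of trees with paths in a similar way.

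**Lemma 15.**

1. *Every non-empty $S\subseteq V_h$ satisfies $|S|\le2^{\mathsf{cw}(H(S))}(5/2)^h$.*
2. *$\mathsf{cw}(H(V_h)^\Box)\ge K(h-6K^2)$.*

*Proof.* We start with an observation. Suppose that a graph of degree at most 6 has three disjoint subgraphs of cutwidth at least $r\ge1$, and order its vertices. For each subgraph, choose a prefix cutting at least $r$ of its edges. The middle one of these three prefixes cuts at least $r$ edges of one subgraph, contains at least $r/6$ vertices of a second, and misses at least $r/6$ vertices of the third. If the last two together induce a connected graph, it cuts a further edge there.

(1) We use induction on $h$, the case $h=0$ being clear. Let $r=\mathsf{cw}(H(S))$. Each part has cutwidth at most $r$. If no part is empty, then $r\ge1$, and by the observation some part has cutwidth at most $r-1$. Whether or not a part is empty,
$$|S|\le(2\cdot2^r+2^{r-1})(5/2)^{h-1}=2^r(5/2)^h .$$

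(2) Let $c_h$ be this cutwidth, so that $c_0=1$. Apply the observation to the products of the three parts with the path. It gives $c_h\ge c_{h-1}+1$. Hence $c_{h-1}\ge6K^2$ for $h>6K^2$. From then on, the two sets of at least $c_{h-1}/6$ vertices are large. Lemma 14, applied to the union of the last two subgraphs, gives $c_h\ge c_{h-1}+K$. ∎

### 5.2 Instances

Fix $a\ge2$. In this section $K=2^{a-1}$, and the rows are named by the words of $\{0,1\}^{a-1}$.

**Cells and blocks.** For $b\in\{0,1\}^a$ and $v\in V$, the *cell* $(b,v)$ is a set of variables carrying a copy $G_{b,v}$ of $H(V)^\Box$. Its columns are listed according to $<_0$. The *colour* of an edge of $G_{b,v}$ is the first row that it meets.

*Block $b$* is the union of the cells $(b,v)$. They are listed according to $<_{\pi(b)}$, where $\pi(b)$ is the parity of the number of ones in $b$. This lists all columns of the block. Let $\Gamma_b$ be the grid with $K$ rows formed by these columns. Inside a cell, every edge of $\Gamma_b$ is an edge of $G_{b,v}$. The *block order* goes through the columns in turn, and through each column in the order of the rows.

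**Two kinds of constraints.** For each $b$ and each of the two sides $W$ of the bipartite graph $\Gamma_b$, let
$$A_{b,W}=\Big(\bigvee_{x\in W}\neg x\Big)\wedge\bigwedge_{xx'\in E(\Gamma_b)}(x\vee x').$$
For each cell $(b,v)$ and each tuple $j=(j_1,\dots,j_a)$ of rows, let $y_l$ be the variable in row $j_l$ of the first column of the cell $(b^{(l)},v)$. Let
$$B_{b,v,j}=\bigwedge_{xx'\in E(G_{b,v})}\big(y_1\vee[(y_2,\dots,y_a)\ne\mathrm{colour}(xx')]\vee x\vee x'\big).$$
The bracket is a disjunction of literals, so this is a CNF.

**The formula $F_{a,h}$.** Take $O(a^2)$ *selector* variables. Give distinct assignments of them, called codes, to the pairs $(b,W)$ and the pairs $(b,j)$. Take also *index* variables $z_0,\dots,z_{|V|}$. The $i$-th word of $V$ for $<_0$ is *chosen* when $z_{i-1}=0$ and $z_i=1$. The formula $F_{a,h}$ is the conjunction of:

- the clauses $\neg z_{i-1}\vee z_i$;
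- the implications "if the selectors code $(b,W)$, then $A_{b,W}$";
- the implications "if the selectors code $(b,j)$ and $v$ is chosen, then $B_{b,v,j}$".

Each implication is written as a CNF by adding the negated premise to every clause. The first group of clauses allows at most one word to be chosen. So fixing the selector and index variables leaves a constant or a single constraint, and every constraint arises in this way. The formula has $n=\Theta(K^29^h)$ variables and $O(K^an)$ clauses.

**Lemma 16.** *$F_{a,h}$ has incidence treewidth $O(K^2)$.*

*Proof.* Let $I_v$ contain the first and last columns of all $2K$ cells $(b,v)$, and the two index variables that choose $v$. Then $|I_v|\le4K^2+2$. In the decomposition of Lemma 13, replace each $v$ by $I_v$. An index variable belongs to at most two sets $I_v$, whose words are adjacent in $H(V)$. So its bags are connected.

For each cell $(b,v)$, take another copy of the decomposition of Lemma 13. Replace each word by the corresponding column of the cell, add $I_v$ to all bags, and attach the copy to a bag of the first decomposition that came from a bag containing $v$. Finally, add the selectors and the $4K$ long clauses, one for each $A_{b,W}$, to every bag.

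Every other clause has all its variables in one bag. For the index clauses and the grid edges between consecutive cells, this bag is in the first decomposition. For the remaining clauses, it is in the copy for their cell. For each such clause, attach to that bag a duplicate that also contains the clause. All bags have size $O(K^2)$. ∎

**Lemma 17.** *$F_{a,h}$ has a structured decDNNF of size $2^{O(K)}n^3$.*

*Proof.* In a complete binary tree of depth $a$, replace each leaf $b$ by the linear vtree of the order of block $b$. Stack the selectors and then the index variables on it. The circuit first reads the stacked variables by a decision tree, and rejects as soon as an index clause fails. Only $|V|+2$ assignments satisfy the index clauses, so this takes $2^{O(a^2)}|V|^2$ nodes. It then computes the remaining constraint, if there is one.

For $A_{b,W}$, use an OBDD in the block order. It remembers the last $K$ values and whether the long clause is satisfied. Its size is $2^{O(K)}n$.

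For $B_{b,v,j}$, read $y_1,\dots,y_a$ by a decision tree, accepting if $y_1=1$. Then check the clauses $x\vee x'$ of colour $(y_2,\dots,y_a)$ by an OBDD in the block order. As in the example of Section 3.1, the node $b_1\cdots b_{l-1}$ is a witness for the tests of $y_l$.

A prefix of the block order cuts at most $4h+2$ edges of one colour in $G_{b,v}$: at most $4h+1$ in a row by Lemma 13, and at most one in a column. Remembering the ends already read of these edges gives an OBDD of size $O(K3^h16^h)$. There are $2K^{a+1}3^h$ constraints of this kind, each with $K$ colours. Together they take $2^{O(K)}144^h\le2^{O(K)}n^3$ nodes. ∎

### 5.3 Lower bound

*Proof of Theorem 12.* Choose $a$ with $K=\Theta(\sqrt k)$, small enough for Lemma 16 to give treewidth at most $k$. The family consists of the formulas $F_{a,h}$ with
$$h\ge12K^2\qquad\text{and}\qquad h\log(6/5)-\log(a2^a)\ge h/5 .$$
Since $\log(6/5)>1/4$, all large $h$ qualify. The upper bound is Lemma 17. As $\log n=O(h)$, it remains to show that any $\wedge_d$-OBDD $Z$ for $F_{a,h}$ has size $2^{\Omega(Kh)}$.

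By Lemma 15(2), for each cell $(b,v)$ the order of $Z$ has a prefix $P_{b,v}$ cutting at least $Kh/2$ edges of $G_{b,v}$. Degrees are at most 6, so this prefix contains at least $K^2$ variables of the cell and misses at least $K^2$. For each $v$, let $P_v=P_{b(v),v}$ be a shortest one among the prefixes $P_{b,v}$.

**Case 1: for some $v$, none of the $a$ cells $(b(v)^{(l)},v)$ has its first column contained in $P_v$.** Put $b=b(v)$, and choose $j$ so that $y_1,\dots,y_a\notin P_v$. Restrict $Z$ to compute $B_{b,v,j}$. Among the edges of $G_{b,v}$ cut by $P_v$, take an induced matching of size $\Omega(Kh)$. Set to 1 all remaining variables except the ends of the matching and the $y_l$. Lemma 6(1), with $e=y_1$, gives $|Z|\ge2^{\Omega(Kh)}$.

**Case 2: for every $v$, some $b'(v)=b(v)^{(l)}$ is such that $P_v$ contains the first column of $(b'(v),v)$.** Recall that $P_v\subseteq P_{b'(v),v}$. Hence, in both cells $(b(v),v)$ and $(b'(v),v)$, the prefix $P_v$ contains a large set and misses a large set.

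There are at most $a2^a$ possible pairs $(b(v),b'(v))$. So one pair $(b,b')$ occurs on a set $S$ of at least $3^h/(a2^a)$ words. By Lemma 15(1) and the choice of $h$, we have $\mathsf{cw}(H(S))\ge h/5$.

Order $S$ by the length of $P_v$, breaking ties arbitrarily. Some initial segment $S'$ cuts at least $h/5$ edges of $H(S)$. Let $P$ be the longest $P_v$ with $v\in S'$. For $v\in S'$, the prefix $P$ contains a large set in each of the cells $(b,v)$ and $(b',v)$. For $v\in S\setminus S'$, it misses a large set in each of them.

At least $h/10$ of the edges cut by $S'$ belong to the path of the same order $<_\pi$. At least $h/20$ of those are pairwise disjoint, and these span disjoint intervals of $(V,<_\pi)$. The words $b$ and $b'$ differ in one bit, so one of them, say $\beta$, has parity $\pi$.

For each of the intervals, the cells $(\beta,v)$ with $v$ in the interval form a subgrid of $\Gamma_\beta$. One end of the interval is in $S'$ and the other is in $S\setminus S'$. So both $P$ and its complement are large in this subgrid. The subgrids are disjoint, and Lemma 14 shows that $P$ cuts at least $Kh/20$ edges of $\Gamma_\beta$.

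Among these edges, take an induced matching of size $\Omega(Kh)$ whose ends outside $P$ all lie on the same side $W$. Restrict $Z$ to compute $A_{\beta,W}$, and set to 1 all remaining variables outside the matching. Lemma 6(2) gives $|Z|\ge2^{\Omega(Kh)}$. ∎

## 6 Future research

Two gaps remain. In terms of the size $s$ alone, the cost of ordering a structured decDNNF lies between $2^{\Omega(\sqrt s)}$ and $2^{O(\sqrt{s\log s})}$. Closing this gap depends on circuits whose size is close to their number of variables.

The second gap concerns incidence treewidth $k$. The lower bound of [CCR17], which does not require a small structured circuit, has exponent $\Omega(k)$, while Theorem 12 has exponent $\Omega(\sqrt k)$. Our construction loses the square root because it runs $2K$ grids of height $K$ side by side. We do not know whether this loss is necessary, as the square root in Theorem 3 is. If a formula of incidence treewidth $k$ has a structured decDNNF of size $s$, does it have a $\wedge_d$-OBDD of size $f(k)\,s^{O(\sqrt k)}$?
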